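# Weisfeiler and Leman count only components: Higher-order refinement on graphs excluding a topological minor

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-dimensional Weisfeiler-Leman algorithm ($k$-WL) and its sparse variants aggregate multisets of colors. On general graphs, no fixed dimension compensates for replacing these multisets by sets. We determine what counting contributes on graphs that exclude a fixed topological minor. Up to an additive constant in the dimension, the only objects that need to be counted are the components left after deleting a bounded number of vertices. On a class of such graphs, counting can be dropped entirely, at constant additive cost, if and only if the number of interchangeable components is bounded. Neither statement extends to all classes of bounded expansion.

On connected graphs of maximum degree $d$, local refinement with max aggregation subsumes the $k$-WL in dimension $\max\{d+2,\,k+\lceil d/2\rceil\}$. For these graphs, sum-of-squares refutations of isomorphism of degree $k$ yield resolution refutations of size $n^{O(k+d)}$. The invertible-map tests over primes $p\ge d$ are also subsumed by count-free refinement, at a linear cost in dimension. Finally, we determine up to an additive constant how many first-order variables are needed to define a graph excluding a fixed minor.

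## 1 Introduction

The Weisfeiler-Leman hierarchy is the standard measure of expressive power for graph kernels and graph neural networks (GNNs). Each round of the $k$-WL inspects the whole vertex set and records exact multiplicities. Morris, Rattan, and Mutzel [15] asked how much of this is needed on sparse graphs. They showed that on connected graphs it suffices to pass messages along edges, provided that each message carries a global counter. Their algorithms are thus local, but they still count.

Counting appears indispensable. Sum aggregation is strictly stronger than max aggregation in ordinary GNNs [23], and no fixed dimension of count-free refinement separates all stars or all complete graphs. These two examples fail for different reasons. A star has many interchangeable components behind a small separator, whereas a complete graph has many highly linked vertices. We show that these are the only two kinds of obstruction.

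**Present work** Let $G$ exclude $K_h$ as a topological minor.

- Everything the $k$-WL detects about $G$ is expressible with $k+c(h)$ variables in a logic that can count only components (Theorem 2a).
- With no counting at all, $k+c(h)+\mathrm{rep}(G)$ variables suffice, where $\mathrm{rep}(G)$ measures repetition among components. With $\mathrm{rep}(G)$ variables, even the order of $G$ is undetermined (Theorem 2b,c).

These statements hold at every level $k$, whether or not the $k$-WL identifies $G$. This matters because the hierarchy is already infinite on graphs of degree three [2]. We derive consequences for local neural architectures, first-order definability, proof complexity, and linear-algebraic isomorphism tests.

**Related work** Refinement with and without counting corresponds to finite-variable logic with and without counting quantifiers [2, 10]. The gap between the two has also been studied for groups [4]. The count-free results for sparse graphs that we know concern classes of bounded WL dimension. Verbitsky defined 3-connected planar graphs with boundedly many variables [22], and used the number of similar components behind a separator to bound quantifier depth [21]. Our parameter $\mathrm{rep}$ is a relative of his. Grohe [9] proved that minor-free graphs have bounded WL dimension, using decompositions definable without counting. We know of no earlier level-by-level elimination of counting, even for connected cubic graphs.

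Recovering global counts from local ones, given a marked vertex, is familiar from anonymous networks [24]. Zhang et al. [25] showed that local aggregation subsumes global aggregation in subgraph GNNs.

The closest technical work is that of Grohe, Neuen, and Wiebking [11] and Neuen [16], who obtain small color classes by packing trees into large ones. We borrow this idea. Their argument uses biregularity, which comes from counting, and individualizes unboundedly many vertices. We have to avoid both. We also use the chips of Cygan et al. [5]. Our component quantifier is a counting version of the connectivity predicate of [19].

## 2 Preliminaries

Graphs are finite, simple, nonempty, and vertex-labeled. For a vertex set $A$, let $N(A)$ be the set of its neighbors outside $A$. A graph *excludes $K_h$ as a topological minor* if it contains no subdivision of $K_h$. Throughout, $h\ge3$ and $k,d\ge2$. We use the following consequence of exclusion.

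> $(\ast)$ There are no $h$ vertices together with $\binom h2$ disjoint connected sets that avoid these vertices and are each adjacent to all of them.

Indeed, each set could be used to link one pair of the vertices.

**Refinement and logic** Let $\phi_j(\mathbf v,w)$ be the tuple $\mathbf v$ with its $j$th entry replaced by $w$. As in [15], the $k$-WL first colors $k$-tuples by their isomorphism types. It then repeatedly appends, for each $j$, the multiset of colors of the tuples $\phi_j(\mathbf v,w)$.

Let $\mathsf L^m$ be first-order logic with $m$ variables and arbitrary conjunctions and disjunctions. Let $\mathsf C^m$ be its extension by counting quantifiers. On finite graphs, the infinitary connectives do not change the equivalence relations $\equiv_{\mathsf L^m}$ and $\equiv_{\mathsf C^m}$. The former is characterized by the $m$-pebble game. The $k$-WL fails to distinguish $G$ and $H$ exactly when $G\equiv_{\mathsf C^k}H$ [2, 10]. The $k$-dimensional variants in [15] are all subsumed by the $(k+1)$-WL.

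The logic $\mathsf L^m_{\mathrm{cc}}$ extends $\mathsf L^m$ by the quantifiers

$$\text{“exactly } j \text{ components of } G-\mathbf z \text{ contain a vertex } y \text{ satisfying } \varphi\text{”},$$

where $\mathbf z$ is a possibly empty tuple of variables other than $y$.

**Types and invariance** Fix one of these logics, with $m$ variables, and two graphs $G,H$ that are equivalent in it. The *type* $\mathrm{tp}(\mathbf p)$ of a tuple of length at most $m$ is the set of formulas it satisfies. Every type is defined by one formula, so the same types occur in both graphs. The *classes over* $\mathbf p$ partition the vertices $v$ according to $\mathrm{tp}(\mathbf p,v)$.

A function or relation on the tuples of both graphs is *invariant* if it depends only on the type. The invariant relations are exactly the definable ones. This gives three rules.

- **(R1)** Any function of invariant functions, with at most $m$ arguments in total, is invariant. Existential quantification preserves invariance.
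- **(R2)** If "$x\in D(\mathbf p)$" is invariant and $|\mathbf p|+3\le m$, then so is "$x$ and $y$ lie in one component after deleting $D(\mathbf p)$". This follows by induction on their distance.
- **(R3)** If $P(\mathbf p,y)$ is invariant and $|\mathbf p|+j\le m$, then so is "at least $j$ vertices $y$ satisfy $P(\mathbf p,y)$".

Let $\mathbf s$ be a subtuple of $\mathbf p$, where $|\mathbf p|+3\le m$. The *profile* over $\mathbf p$ of a component $Y$ of $G-\mathbf s$ is $\{\mathrm{tp}(\mathbf p,y):y\in Y\}$. By (R1) and (R2), any one member of a profile determines it. In $\mathsf L^m_{\mathrm{cc}}$, the number of components with a given profile is therefore invariant.

Finally, suppose that $m\ge k$.

- **(B)** If any two $(k-1)$-tuples of equal type, one in each graph, have corresponding classes of equal size, then $G\equiv_{\mathsf C^k}H$.

Indeed, Duplicator then wins the bijective $k$-pebble game [13] by preserving types.

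## 3 Local refinement without counting

We define the $\delta$-$m$-$\mathsf{LWL}^{\max}$ by replacing the multisets in the local algorithm of [15] with sets:

$$C_{i+1}(\mathbf v)=\Big(C_i(\mathbf v),\ \big(\{C_i(\phi_j(\mathbf v,w)):w\in N(v_j)\}\big)_{j=1}^m\Big).$$

It distinguishes two graphs if, in some round, a color occurs in only one of them. Thus the final comparison does not count either.

**Lemma 1.** If the $\delta$-$m$-$\mathsf{LWL}^{\max}$ does not distinguish the connected graphs $G$ and $H$, then $G\equiv_{\mathsf L^m}H$.

*Proof.* Take a round in which the partition of $V(G)^m\cup V(H)^m$ is stable. Duplicator starts from equally colored tuples and keeps their colors equal. When Spoiler moves a pebble, she follows a path from its old position to its new one. By stability, each step can be matched in the other graph. ∎

It therefore suffices to study $\mathsf L^m$. We regard a component of $G-S$ as a labeled graph in which each vertex also records its neighbors in $S$. If $S$ is given as a tuple, the vertex records their positions. The *repetition number* $\mathrm{rep}(G)$ is the largest $t$ such that some $G-S$ has $t$ pairwise $\mathsf L^t$-equivalent components.

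Such components have the same neighborhood. Hence $\mathrm{rep}(G)\le d$ for connected graphs of maximum degree $d$. By $(\ast)$, we have $\mathrm{rep}(G)<\binom h2$ if $G$ excludes $K_h$ as a topological minor and is $h$-connected or Hamiltonian.

The following is our main result.

**Theorem 2.** There is $c=c(h)=2^{O(h^3\log h)}$ such that the following holds for every $k$ and every graph $G$ excluding $K_h$ as a topological minor.

- **(a)** For every graph $H$, if $G\equiv_{\mathsf L^{k+c}_{\mathrm{cc}}}H$, then $G\equiv_{\mathsf C^k}H$.
- **(b)** For every graph $H$, if $G\equiv_{\mathsf L^{k+c+\mathrm{rep}(G)}}H$, then $G\equiv_{\mathsf C^k}H$.
- **(c)** Some graph with more vertices than $G$ is $\mathsf L^{\mathrm{rep}(G)}$-equivalent to $G$.

Consequently, once count-free logic can count the vertices of such graphs, it can simulate the whole hierarchy.

**Corollary 3.** For a class $\mathcal G$ excluding a fixed topological minor, the following are equivalent.

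1. For some $a$ and all $k$, every graph that is $\mathsf L^{k+a}$-equivalent to some $G\in\mathcal G$ is $\mathsf C^k$-equivalent to it.
2. For some $t$, every graph that is $\mathsf L^t$-equivalent to some $G\in\mathcal G$ has the same order as $G$.
3. The repetition number is bounded on $\mathcal G$.

*Proof.* Since $\mathsf C^2$ determines the order, 1 implies 2. Theorem 2c shows that 2 implies 3, and Theorem 2b shows that 3 implies 1. ∎

The excluded topological minor is essential.

**Proposition 4.** For $n\ge4$ and $\ell\ge1$, let $K_n^{(\ell)}$ be $K_n$ with every edge subdivided $\ell$ times. Then $\mathrm{rep}(K_n^{(\ell)})\le2$. Moreover, $K_n^{(\ell)}$ and $K_{n+1}^{(\ell)}$ are $\mathsf L^m_{\mathrm{cc}}$-equivalent whenever $2m+6\le n$.

The graphs $K_n^{(n)}$ form a class of bounded expansion, so parts (a) and (b) do not extend to such classes in general.

For bounded degree, a short argument gives much better constants.

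**Theorem 5.** Let $G$ be connected with maximum degree at most $d$, and let $m=\max\{d+2,\ k+\lceil d/2\rceil\}$. Then $G\equiv_{\mathsf L^m}H$ implies $G\equiv_{\mathsf C^k}H$.

*Proof.* By (R3), $H$ has maximum degree at most $d$, and degrees are invariant. Fix $(k-1)$-tuples of equal type, and identify corresponding classes over them.

Let $u,u'$ lie in the same class, each in either graph. By (R3), their numbers of neighbors in a class $Y$ are equal or both at least $\lceil d/2\rceil$. Suppose that $u$ has more neighbors than $u'$ in one class. Then it has fewer in another, so $\deg u\ge2\lceil d/2\rceil+1>d$, a contradiction.

Hence each vertex of a class $X$ has a fixed number $e(X,Y)$ of neighbors in $Y$, the same in both graphs. Counting edges gives
$$|X|\,e(X,Y)=|Y|\,e(Y,X).$$
The first entry of the tuple forms a singleton class. Since $G$ is connected, these equations determine all class sizes. Now apply (B). ∎

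**From components to vertices: outline of the proof of Theorem 2** The core is the following statement, proved in Appendix A. Theorem 2 is deduced from it in Appendix B.

**Theorem 6.** If $G$ excludes $K_h$ as a topological minor and $G\equiv_{\mathsf L^{c(h)}_{\mathrm{cc}}}H$, then every label occurs equally often in $G$ and $H$.

When degrees are unbounded, neighbors can no longer be counted directly. We instead move an $h$-tuple through the graph, each time replacing an entry by a vertex from a class of bounded size. Counting walks in this state space lets us sum over all reachable vertices, although a state may have unboundedly many predecessors. A packing argument shows that the walk can be blocked only by a separator of size less than $h$. We then count the components behind these separators and recurse into them.

## 4 Neural architectures and further consequences

**Max aggregation** The $\delta$-$m$-$\mathsf{LGNN}$ of [15] updates the feature of an $m$-tuple by aggregating over its local $j$-neighbors, separately for each $j$.

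**Corollary 7.** Let $\mathcal G$ be a finite set of connected graphs. Suppose that one of the following holds.

- All graphs have maximum degree at most $d$, and $m=\max\{d+2,k+\lceil d/2\rceil\}$.
- All graphs exclude $K_h$ as a topological minor and have repetition number at most $r$, and $m=k+c(h)+r$.

Then every real function on $\mathcal G$ that is constant on $k$-WL equivalence classes is computed by a $\delta$-$m$-$\mathsf{LGNN}$ whose aggregations and readout are all coordinatewise maxima.

*Proof.* Encode colors by one-hot vectors. Their maximum is the indicator vector of the set of colors, where the empty maximum is zero. Only finitely many inputs occur, so multilayer perceptrons can implement each recoloring and the final output. Apply Lemma 1 and Theorem 5 or 2b. ∎

For connected graphs of degree at most four, dimension $\max\{6,k+2\}$ suffices.

**Logical width** Let $W(G)$ be the least $t$ such that every graph $\mathsf L^t$-equivalent to $G$ is isomorphic to $G$. This is the number of variables needed to define $G$ in first-order logic [18]. Let $\mathrm{iso}(G)$ be the largest number of pairwise isomorphic components of any $G-S$, labeled as above.

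**Theorem 8.** For every $h$ there is $c'(h)$ such that every graph $G$ without a $K_h$ minor satisfies
$$\mathrm{iso}(G)<W(G)\le\mathrm{iso}(G)+c'(h).$$

**Proof complexity** We use the standard encodings of the statement that two graphs are isomorphic.

**Corollary 9.** Let $G,H$ be unlabeled $n$-vertex graphs, with $G$ connected and of maximum degree at most $d$. If sum-of-squares refutes $G\simeq H$ in degree $k$, then resolution refutes it in size $n^{O(k+d)}$.

*Proof.* By Atserias and Fijalkow [1], a degree-$k$ refutation implies that $\mathsf C^{O(k)}$ distinguishes the graphs. By Theorem 5, so does $\mathsf L^{O(k+d)}$. Torán and Wörz [20] showed that $n$-vertex graphs distinguished with $m$ first-order variables have a resolution refutation of size $n^{O(m)}$. ∎

**Linear algebra** The invertible-map game [8] bounds the power of logics with linear-algebraic operators over prime fields [7]. We recall it in Appendix B.4.

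**Theorem 10.** Let $G$ be connected with maximum degree at most $d$. If $G\equiv_{\mathsf C^{2k+3}}H$, then Duplicator wins the $k$-pebble invertible-map game on $G,H$ for the set of all primes $p\ge d$. In particular, $G\equiv_{\mathsf L^{2k+d+3}}H$ suffices.

A collapse to counting logic was known for Cai-Fürer-Immerman structures in coprime characteristic [6, 7]. Those proofs apply Maschke's theorem and require that counting logic defines the orbits. Theorem 10 needs no assumption on orbits.

## 5 Limitations and open questions

Our results concern expressive power, and they do not give faster algorithms. The simulations increase the dimension and need not preserve the number of rounds. The networks in Corollary 7 depend on $\mathcal G$, and we make no claim about training them.

We do not know whether $c(h)$ can be made polynomial. We also do not know whether the overhead in Theorem 5 must depend on $d$ when $k$ is much larger than $d$.

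## 6 Conclusion

On graphs excluding a fixed topological minor, all counting in the Weisfeiler-Leman hierarchy reduces to counting components, at a constant additive cost in dimension. If the graphs are also connected and have bounded repetition number, the whole hierarchy is captured by passing sets of colors along edges.

# Appendix

## A Proof of Theorem 6

Set
$$b=h^3,\qquad T=b^{b+1},\qquad q=h+h^24^h,\qquad c=2q+T+3h+10.$$
Let $G$ and $H$ be as in the theorem. Types refer to $\mathsf L^c_{\mathrm{cc}}$. Every parameter tuple below has length at most $2q+h+1$, and every definition needs at most $T+2h+4$ further variables. Thus (R1)–(R3) always apply.

A vertex is *rare over* $\mathbf p$ if its class over $\mathbf p$ has at most $T$ elements. By (R3), rarity is invariant. The entries of $\mathbf p$ form singleton classes. By (R1), if an edge joins two classes, then each vertex of either class has a neighbor in the other.

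### A.1 Finding rare vertices

Let $\mathcal T$ be a tree whose nodes are disjoint vertex sets of a graph. A *copy* of $\mathcal T$ selects one vertex from every node, so that adjacent nodes receive adjacent vertices. A *blocker* is a vertex set that meets every copy.

**Lemma 11.** Suppose that $\mathcal T$ has at most $h$ leaves, and let $\nu$ be the maximum number of disjoint copies. Then there is a blocker of size at most $2h\nu$.

*Proof.* We use the following fact [17]. For vertex sets $X,Y$ of a digraph, the subsets of $X$ that can be linked into $Y$ by disjoint paths are the independent sets of a matroid. By Menger's theorem, a subset of rank $\nu$ can be separated from $Y$ by $\nu$ vertices.

Root $\mathcal T$ at a node of degree at most one. Call the nodes of degree other than two *junctions*. They divide $\mathcal T$ into at most $2h-3$ paths, called *segments*. Fix $\nu$ disjoint copies, and let $I_X$ be the set of their vertices in the node $X$.

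For a junction $X$, let $\mathcal T_X$ be the subtree rooted at $X$. The *top* of a copy of $\mathcal T_X$ is its vertex in $X$. Let $X^*$ consist of $I_X$ and all $x\in X\setminus I_X$ such that $I_X\cup\{x\}$ is the set of tops of $\nu+1$ disjoint copies of $\mathcal T_X$.

We construct, from the leaves upward, a set $S_X$ that meets every copy of $\mathcal T_X$ with top outside $X^*$. It will have at most $\nu$ vertices per segment of $\mathcal T_X$. If $\mathcal T_X$ is a single node, then $X^*=X$, and we take $S_X=\emptyset$.

Otherwise, consider a segment from $X$ down to a junction $Y$. Direct the edges between its consecutive nodes downward, and form the matroid on $X$ of sets linkable into $Y^*$. The set $I_X$ is independent. Its span $X_Y$ has rank $\nu$, so a set $S_{XY}$ of $\nu$ vertices meets all directed paths from $X_Y$ to $Y^*$.

Let $x\in X\setminus X_Y$. Then $I_X\cup\{x\}$ is linkable into $Y^*$. The subsets of $Y^*$ that are linkable from $I_X\cup\{x\}$ form a matroid of rank $\nu+1$, in which $I_Y$ is independent. Hence $I_X\cup\{x\}$ is linked onto $I_Y\cup\{y\}$ for some $y\in Y^*\setminus I_Y$. By the definition of $Y^*$, these paths can be continued by disjoint copies of $\mathcal T_Y$.

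Different branches below $X$ share no other node. Therefore, a vertex of $X$ that lies in none of the sets $X_Y$ belongs to $X^*$.

Now take a copy with top outside $X^*$. Its top lies in some $X_Y$. If its vertex in $Y$ belongs to $Y^*$, it meets $S_{XY}$. Otherwise, it meets $S_Y$. So $S_X=\bigcup_Y(S_{XY}\cup S_Y)$ is as required.

At the root $X$, the maximality of $\nu$ gives $X^*=I_X$. Thus $S_X\cup I_X$ is a blocker of size at most $(2h-2)\nu$. ∎

**Lemma 12.** Let $\mathbf p$ be a tuple in $G$ of length at most $q+h+1$, with distinct entries $x_1,\dots,x_h$ among its entries. Let $W$ be a connected set that avoids all $x_i$ and is adjacent to each of them. Then $W$ contains a vertex that is rare over $\mathbf p$.

*Proof.* Consider the classes over $\mathbf p$ that meet $W$, and join two of them if an edge runs between them. The resulting graph is connected. For each $i$, choose a class containing a neighbor of $x_i$ in $W$. All vertices of that class are adjacent to $x_i$. Let $\mathcal T$ be a minimal subtree containing the chosen classes. It has at most $h$ leaves.

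A copy of $\mathcal T$ can be built greedily, so every blocker is nonempty. Each copy is connected, avoids the $x_i$, and is adjacent to all of them. By $(\ast)$ and Lemma 11, there is a blocker of size at most $b$. Let $U$ be the union of the at most $b$ nodes that it meets.

There are at most $b^b$ inclusion-minimal blockers of size at most $b$ inside $U$. To see this, start from the empty set. While some copy is missed, fix one and branch over its at most $b$ vertices in $U$. Every such blocker appears as a leaf at depth at most $b$.

The union $M$ of these blockers therefore satisfies $1\le|M|\le T$. We claim that it is a union of classes over $\mathbf p$.

Root $\mathcal T$, and let $\mathbf z$ have length at most $b$. A vertex is the top of a copy of $\mathcal T_X$ avoiding $\mathbf z$ exactly when it lies in $X\setminus\mathbf z$ and, for each child of $X$, has a neighbor with the corresponding property. By (R1) and induction on the tree, $\mathrm{tp}(\mathbf p,\mathbf z)$ determines whether $\mathbf z$ is a blocker. It then also determines whether $\mathbf z$ is a minimal blocker inside $U$. Quantifying over $\mathbf z$ proves the claim.

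Thus some node of $\mathcal T$ has at most $T$ vertices, and every node meets $W$. ∎

### A.2 Counting along rare moves

Fix a nonempty tuple $\mathbf r$ of length at most $q+1$ in either graph, and let $R$ be the set of its entries. A *state* is an $h$-tuple $\mathbf x$. A *move* chooses a position $j$ and a vertex $y$ that is rare over $(\mathbf r,\mathbf x)$, and leads to $\phi_j(\mathbf x,y)$. Let $\mathrm{Reach}(\mathbf r)$ be the set of first entries of states reachable from $\mathbf x_0=(r_1,\dots,r_1)$.

The entries of $\mathbf r$ and $\mathbf x$ are rare. Hence all states in $R^h$ are reachable, every entry of a reachable state lies in $\mathrm{Reach}(\mathbf r)$, and some move leaves the state unchanged.

**Lemma 13.** The relation "$v\in\mathrm{Reach}(\mathbf r)$" is invariant. Moreover, let $\mathbf p$ range over tuples of a fixed length at most $2q$ that begin with $\mathbf r$. If $f(\mathbf p,v)$ is an invariant real function, then so is $\sum_{v\in\mathrm{Reach}(\mathbf r)}f(\mathbf p,v)$.

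*Proof.* Let $L=\max\{|V(G)|,|V(H)|\}^h$. Let $\mu(\mathbf r,v)$ be the number of sequences of $L$ moves from $\mathbf x_0$ to a state with first entry $v$. It is positive exactly on $\mathrm{Reach}(\mathbf r)$.

For an invariant function $g(\mathbf p,v)$, define
$$g_0(\mathbf p,\mathbf x)=g(\mathbf p,x_1),\qquad g_{i+1}(\mathbf p,\mathbf x)=\sum_{j=1}^h\ \sum_{y\text{ rare over }(\mathbf r,\mathbf x)}g_i(\mathbf p,\phi_j(\mathbf x,y)).$$
The inner sum ranges over a union of classes over $(\mathbf p,\mathbf x)$. Each has at most $T$ elements, so its size is invariant by (R3). By induction, the summand depends only on $\mathrm{tp}(\mathbf p,\mathbf x,y)$. Thus every $g_i$ is invariant, and so is
$$g_L(\mathbf p,\mathbf x_0)=\sum_v\mu(\mathbf r,v)\,g(\mathbf p,v).$$

We apply this twice. First take $\mathbf p=(\mathbf r,u)$, and let $g$ be the indicator of $v=u$. This shows that $\mu$, and hence $\mathrm{Reach}$, is invariant. Then take $g=f/\mu$ on $\mathrm{Reach}(\mathbf r)$ and $g=0$ elsewhere. ∎

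### A.3 A definable decomposition

Following [5], a *chip* is an inclusion-maximal connected set $A$ with $A\cap R=\emptyset$ and $|N(A)|<h$. Let $B(\mathbf r)$ consist of the vertices that lie in no chip, together with the sets $N(A)$ for all chips $A$. Note that $R\subseteq B(\mathbf r)$.

A connected set is specified by its neighborhood and one of its vertices. By (R1) and (R2), we can therefore quantify over chips and test membership in them. In particular, "$v\in B(\mathbf r)$" is invariant.

**Lemma 14.** In any graph, each vertex lies in at most $4^h$ chips. Every component $Y$ left after deleting $B(\mathbf r)$ satisfies $|N(Y)|\le q$.

*Proof.* A minimal $v$–$t$ separator is *important* if no separator of at most the same size leaves $v$ in a component that is strictly larger under inclusion. There are at most $4^j$ important separators of size at most $j$ [3, 14].

Add a vertex $t$ adjacent to all of $R$. If a chip $A$ contains $v$, then $N(A)$ is an important $v$–$t$ separator, by the maximality of $A$. Since $v$ and $N(A)$ determine $A$, the first claim follows.

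Write $B=B(\mathbf r)$. The component $Y$ meets some chip $A$. Since $N(A)\subseteq B$, we have $Y\subseteq A$ and $N(Y)\subseteq N(A)\cup(A\cap B)$.

A vertex of $A\cap B$ lies in $N(A')$ for another chip $A'$. This chip meets $A\cup N(A)$, is connected, and is not contained in $A$. Hence it meets $N(A)$. There are at most $h4^h$ such chips, so $|A\cap B|\le h^24^h$. ∎

**Lemma 15.** In both $G$ and $H$, we have $B(\mathbf r)\subseteq\mathrm{Reach}(\mathbf r)$.

*Proof.* The inclusion is an invariant property of $\mathbf r$, so it suffices to prove it in $G$. We first show the following.

> Every nonempty connected set $D$ that avoids $R$ and lies in no chip meets $\mathrm{Reach}(\mathbf r)$.

There are $h$ disjoint paths $P_1,\dots,P_h$ from $R$ to $N(D)$ in $G-D$. Otherwise, Menger's theorem would give a set $S$ of fewer than $h$ vertices of $G-D$ meeting all such paths. The component of $G-S$ containing $D$ would then avoid $R$, and so lie in a chip.

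Consider the reachable states with $x_i\in P_i$ for all $i$. The initial vertices of the paths form such a state. Choose one that maximizes the sum of the positions of the $x_i$ along their paths. Let $W$ consist of $D$ and the parts of the paths strictly after the $x_i$.

By Lemma 12, some $y\in W$ is rare over $(\mathbf r,\mathbf x)$. If $y$ were on $P_i$, replacing $x_i$ by $y$ would contradict the choice of $\mathbf x$. Hence $y\in D\cap\mathrm{Reach}(\mathbf r)$, as claimed.

Now let $v\in B(\mathbf r)$. We may assume that $v\notin R$. If $v$ lies in no chip, take $D=\{v\}$. Otherwise, $v\in N(A)$ for a chip $A$, and we take $D=A\cup\{v\}$. We obtain a vertex $y\in D\cap\mathrm{Reach}(\mathbf r)$, and we are done if $y=v$.

Suppose that $y\in A$, and choose a reachable state $\mathbf x$ containing $y$. The union of the neighborhoods of all chips containing $y$ is a union of classes over $(\mathbf r,\mathbf x)$. It contains $v$ and has at most $h4^h\le T$ elements. Thus $v$ is rare, and one more move reaches it. ∎

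### A.4 The induction

Fix a label, and let $w(X)$ be the number of vertices in $X$ that carry it.

**Claim.** Let $(\mathbf a,u)$ in $G$ and $(\mathbf a',u')$ in $H$ have equal type, where $|\mathbf a|\le q$ and $u\notin\mathbf a$. Let $Z$ be the component of $u$ in $G-\mathbf a$, and let $Z'$ be the component of $u'$ in $H-\mathbf a'$. Then $w(Z)=w(Z')$.

*Proof.* We use induction on $|Z|$. Put $\mathbf r=(\mathbf a,u)$ and $B=B(\mathbf r)$, and define $\mathbf r'$ and $B'$ likewise. Membership in $Z$ and in $B$ is determined by the type over $\mathbf r$.

For a tuple $\mathbf s$ of distinct vertices of $B$, let $F(\mathbf s)$ be the sum of $w(Y)$ over all components $Y$ of $G-\mathbf s$ with $Y\subseteq Z\setminus B$ and $N(Y)$ equal to the set of entries of $\mathbf s$. Define $F'$ likewise in $H$.

Since $\mathbf a$ lies in $B$, the set $Z\setminus B$ is a union of components of $G-B$. By Lemma 14,
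$$w(Z)=w(Z\cap B)+\sum_{j\le q}\frac1{j!}\sum_{\substack{\mathbf s\in B^j\\ \text{entries distinct}}}F(\mathbf s),$$
and the same identity holds in $H$.

Lemmas 13 and 15 give $w(Z\cap B)=w(Z'\cap B')$. Applying them $j$ times also shows that, for each type $\tau$, the number of $\mathbf s\in B^j$ with $\mathrm{tp}(\mathbf r,\mathbf s)=\tau$ equals the corresponding number in $H$. It remains to show that $F(\mathbf s)=F'(\mathbf s')$ whenever $\mathrm{tp}(\mathbf r,\mathbf s)=\mathrm{tp}(\mathbf r',\mathbf s')$.

Whether a component of $G-\mathbf s$ contributes to $F(\mathbf s)$ depends only on its profile over $(\mathbf r,\mathbf s)$. By the component quantifier, each profile occurs equally often in both graphs.

Let $Y$ and $Y'$ be contributing components with the same profile. They contain vertices $y,y'$ with $\mathrm{tp}(\mathbf s,y)=\mathrm{tp}(\mathbf s',y')$. Moreover, $|\mathbf s|\le q$, and $|Y|<|Z|$ because $u\notin Y$. The induction hypothesis gives $w(Y)=w(Y')$. ∎

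Finally, take $\mathbf a$ empty. The graphs $G$ and $H$ have equally many components of each profile. By the claim, components with equal profiles have equal weight. Hence $w(V(G))=w(V(H))$, which proves Theorem 6. ∎

## B Remaining proofs

### B.1 Proof of Theorem 2

**Part (a)** We show that $m=k+c-1$ variables suffice. Let $\mathbf a,\mathbf a'$ be $(k-1)$-tuples of equal $\mathsf L^m_{\mathrm{cc}}$-type. Relabel each vertex $v$ of $G$ by $\mathrm{tp}(\mathbf a,v)$, and relabel $H$ likewise.

An $\mathsf L^c_{\mathrm{cc}}$-sentence about the relabeled graph translates into an $\mathsf L^m_{\mathrm{cc}}$-formula about $\mathbf a$: reserve $k-1$ variables for $\mathbf a$, and replace each label by the formula defining it. The relabeled graphs are therefore $\mathsf L^c_{\mathrm{cc}}$-equivalent. By Theorem 6, corresponding classes have equal size. Apply (B).

**Part (b)** This follows from the preceding argument and the next lemma.

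**Lemma 16.** Let $G,H$ be any graphs, and let $r=\mathrm{rep}(G)+1$. Then $G\equiv_{\mathsf L^{m+r}}H$ implies $G\equiv_{\mathsf L^m_{\mathrm{cc}}}H$.

*Proof.* We show by induction that every $\mathsf L^m_{\mathrm{cc}}$-formula is invariant for $\mathsf L^{m+r}$-types. Only the component quantifier needs attention. Let it bind $y$ in $\varphi(\mathbf p,y)$ and delete the subtuple $\mathbf z$ of $\mathbf p$, where $|\mathbf p|\le m-1$.

Call the $\mathsf L^r$-theory of a labeled component its *kind*. Since $r\ge2$, rule (R2) applies, and we can relativize quantifiers to the component of $y$. Hence the kind of that component is an invariant function of $(\mathbf z,y)$.

For $j\le r$, consider the statement "at least $j$ components of kind $\kappa$ contain a vertex satisfying $\varphi$". It is invariant, since we can use one variable for each component. For $j=r$ it is always false in $G$, by the definition of $\mathrm{rep}$, and hence in $H$. Thus the exact number for each kind is invariant, and so is their sum. ∎

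**Part (c)** Let $t=\mathrm{rep}(G)$, with witnessing components $Z_1,\dots,Z_t$ of $G-S$. Obtain $H$ by adding a copy $Z_0$ of $Z_1$, attached to $S$ in the same way.

In the $t$-pebble game, Duplicator copies all moves outside these components. She maintains a matching between the occupied components in the two graphs, and follows a winning strategy in each matched pair. When Spoiler enters an unoccupied component, at most $t-1$ components are occupied in the other graph, so a partner is available. The labels ensure that edges to $S$ are preserved. ∎

### B.2 Proof of Proposition 4

Suppose that three components of some $K_n^{(\ell)}-S$ have the same neighborhood $N$. Every vertex of $N$ has degree at least three, so it is a branch vertex. The components of $K_n^{(\ell)}-N$ are paths with pairwise different neighborhoods, together with at most one further component. This is a contradiction, so $\mathrm{rep}(K_n^{(\ell)})\le2$.

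Each vertex is specified by at most two branch vertices and a position on the path between them. If $2t\le n$, Duplicator wins the $t$-pebble game by maintaining a bijection between the branch vertices that specify the pebbled vertices. Take $t=m+3$ and apply Lemma 16. ∎

### B.3 Proof of Theorem 8

Theorem 2c gives $W(G)>\mathrm{rep}(G)\ge\mathrm{iso}(G)$.

By Grohe's theorem [9], there is $k_0=k_0(h)$ such that $\mathsf C^{k_0}$ identifies every graph without a $K_h$ minor. This includes labeled graphs, since labels can be encoded by pendant vertices. By Theorem 2a, $\mathsf L^m_{\mathrm{cc}}$ identifies these graphs for $m=k_0+c$. Put
$$a=\max\Big\{\mathrm{iso}(G),\binom h2\Big\},\qquad t=m+h+a+3.$$
By Theorem 2b, it suffices to show that $\mathrm{rep}(G)<t$. Types now refer to $\mathsf L^t$ in $G$.

**Claim.** Suppose that $|\mathbf s|<h$, $y\notin\mathbf s$, and $\mathrm{tp}(\mathbf s,y)=\mathrm{tp}(\mathbf s',y')$. Then the labeled components $Z\ni y$ of $G-\mathbf s$ and $Z'\ni y'$ of $G-\mathbf s'$ are isomorphic.

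*Proof.* We use induction on $|Z|$. It suffices to show that $Z\equiv_{\mathsf L^m_{\mathrm{cc}}}Z'$. We prove, by a second induction on formulas, that tuples $\mathbf x$ in $Z$ and $\mathbf x'$ in $Z'$ satisfy the same formulas whenever $\mathrm{tp}(\mathbf s,y,\mathbf x)=\mathrm{tp}(\mathbf s',y',\mathbf x')$.

Ordinary quantifiers are relativized using (R2). A component quantifier that deletes nothing reduces to an ordinary quantifier, because $Z$ and $Z'$ are connected.

Suppose that a quantifier deletes a nonempty tuple $\mathbf z$. The components of $Z-\mathbf z$ are components of $G-(\mathbf s,\mathbf z)$ that are smaller than $Z$. Group them by their neighborhood $\mathbf n$ in $G$, written as a subtuple of $(\mathbf s,\mathbf z)$ without repetitions. If $|\mathbf n|<h$, split the group further by profile over $\mathbf n$.

By $(\ast)$, a group with $|\mathbf n|\ge h$ has fewer than $\binom h2$ members. By the outer induction hypothesis, every other group consists of isomorphic components. So each group has at most $a$ members. Membership in a group is invariant. As in Lemma 16, $a+1$ further variables transfer this bound to $Z'$ and determine the required count in each group. ∎

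Suppose now that $r=\mathrm{rep}(G)\ge t$, with witnesses $Z_1,\dots,Z_r$. By $(\ast)$, their common neighborhood $\mathbf s$ has fewer than $h$ vertices. Choose vertices $y_i\in Z_i$ that have the same $\mathsf L^r$-type within their labeled components.

Then $\mathrm{tp}(\mathbf s,y_1)=\mathrm{tp}(\mathbf s,y_i)$, because Duplicator can exchange $Z_1$ and $Z_i$ using her winning strategies and copy all other moves. By the claim, the $Z_i$ are isomorphic. Hence $\mathrm{iso}(G)\ge r>a$, a contradiction. ∎

### B.4 Proof of Theorem 10

In a round of the $k$-pebble invertible-map game, Spoiler chooses an allowed prime $p$ and lifts $2\ell\le k$ pairs of pebbles. Duplicator partitions $V(G)^\ell\times V(G)^\ell$ and $V(H)^\ell\times V(H)^\ell$, and matches the blocks bijectively. One invertible matrix over $\mathbb F_p$ must conjugate the indicator matrix of every block to that of its partner. Spoiler then places the lifted pebbles on tuples from two matched blocks. He wins if the pebbles do not define a partial isomorphism.

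We may assume that $G$ has an edge $\mathbf e$. Use $\mathsf C^{2k+3}$-types, and fix an edge $\mathbf e'$ of $H$ of the same type. Duplicator maintains that the pebbled tuples, prefixed by $\mathbf e$ and $\mathbf e'$, have equal type.

**Class sizes are coprime to $p$** Consider the classes over a tuple of length at most $k+1$ that contains $\mathbf e$. They form an equitable partition, and the distance from $\mathbf e$ is constant on each class. The classes at distance zero are singletons.

A class $Y$ at distance $i>0$ is adjacent to a class $X$ at distance $i-1$. Every vertex of $X$ has a neighbor at distance at most $i-1$. Hence it has a fixed number $a$ of neighbors in $Y$, where $1\le a\le d-1$. By counting edges, $|Y|$ divides $a|X|$. By induction, no prime $p\ge d$ divides any class size.

**The algebra is semisimple** Let $\mathbf p$ and $\mathbf p'$ consist of the fixed edges and the unlifted pebbles. Duplicator partitions the pairs $(\mathbf u,\mathbf v)$ by $\mathrm{tp}(\mathbf p,\mathbf u,\mathbf v)$, does the same in $H$, and matches blocks of equal type. Let $A_\tau$ and $A'_\tau$ be the indicator matrices.

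Since counting is available, both families span unital rings of integer matrices that are closed under transposition. The map $A_\tau\mapsto A'_\tau$ is a ring isomorphism that preserves traces. Let $\mathcal A$ be their common reduction modulo $p$.

The number $n_\tau$ of ones in $A_\tau$ is a product of $2\ell$ class sizes, so it is nonzero modulo $p$. The trace of $A_\sigma A_\tau^{\mathsf T}$ equals $n_\tau$ if $\sigma=\tau$, and zero otherwise. Thus the trace form on $\mathcal A$ is nondegenerate.

We now use a standard criterion (cf. [12]). If $X$ lies in the radical of $\mathcal A$, then every product $XY$ is nilpotent and has trace zero. Hence $X=0$, and $\mathcal A$ is semisimple.

**The modules are isomorphic** Corresponding integer matrices have the same order and the same traces of all powers. They therefore have the same characteristic polynomial over $\mathbb Z$, and hence modulo $p$. In particular, each central primitive idempotent of $\mathcal A$ has the same rank in both representations.

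By semisimplicity, the two $\mathcal A$-modules are isomorphic. An isomorphism between them is the matrix that Duplicator needs. Whichever tuples Spoiler selects, equality of types is preserved.

The last sentence of the theorem follows from Theorem 5. ∎
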